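\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Hq}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\bf The Minimax Regret of ARMA Prediction\\ over an Arbitrary Hypercomplex Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the multiplication rule of a hypercomplex algebra affects the cost of learning an ARMA$(p,q)$ model online. For every finite-dimensional real algebra, associative or not, the minimax regret over stable models with bounded coefficients is $2\kappa\sigma^2\log T+O(\log\log T)$, where $\kappa$ is rational. The same law holds for every compact semialgebraic family of stable and invertible linear systems. Among associative algebras, $2\kappa$ equals the number of parameters at all orders only for products of real and complex numbers. For all the others it grows quadratically in $p+q$. We compute $\kappa$ for every commutative associative algebra, in terms of its generic Jordan type, and for autoregressions over dual quaternions and Grassmann algebras. For the quaternion ARMA model, $\kappa=(p+q)^2+(p+q)+1$.
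\end{abstract}

\section{Introduction}

Hypercomplex signal processing treats several channels as one signal with values in an algebra. Quaternions are the best known choice, and Clifford algebras and octonions are used as well \cite{hitzer,octo}. A standard argument for these models is that they have few parameters. Pu and Li \cite{puli} introduced online learning for the quaternion ARMA model, building on the real-valued methods of \cite{anava,liu}. They approximate the model by a long autoregression and obtain regret of order $\log^2T$, with constants that depend on a stability margin.

It has remained unclear what the optimal regret is, and whether the parameter count measures it. For a regular family with $k$ parameters and a fixed margin, Rissanen's theory \cite{rissanen} gives $k\sigma^2\log T$, so all algebras of one dimension look alike. The closest results near the unit circle are of a different kind. Wei \cite{wei} found the accumulated error of least squares at a fixed real autoregression, which is quadratic in the multiplicities of the unit roots. Ploberger and Phillips \cite{pp} extended Rissanen's almost-everywhere lower bound to nonstationary regressors. Ghai et al.\ \cite{ghai} proved polylogarithmic regret for marginally stable systems, and Zheng and Cheng \cite{zc} obtained estimation rates under linear restrictions. None of these gives the minimax constant or relates it to the multiplication rule.

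This paper answers both questions, with no stability margin.
\begin{itemize}
\item Every algebra, and more generally every compact semialgebraic family of stable models, has a rational \emph{regret exponent} $\kappa$. The minimax regret is $2\kappa\sigma^2\log T+O(\log\log T)$ (Theorem~\ref{t:law}).
\item We give $\kappa$ in closed form for all commutative associative algebras, and for AR and MA models over local real or complex algebras (Theorem~\ref{t:local}). We do the same for quaternion ARMA models and for dual quaternion AR and MA models (Theorem~\ref{t:quat}).
\item An associative algebra obeys the parameter count if it is a product of copies of $\R$ and $\C$. Otherwise $\kappa$ has order $(p+q)^2$, as it does for octonions and sedenions (Theorem~\ref{t:dich}).
\end{itemize}

Several tools are borrowed. The link between entropy and cumulative risk follows Yang and Barron \cite{yb}. We use exponential weights \cite{cbl} and the block small-ball argument of \cite{simchowitz}. Lemma~\ref{l:int} is an elementary substitute for the theory of subanalytic volumes \cite{clr}. The rationality of $\kappa$ resembles that of Watanabe's learning coefficient \cite{watanabe}. That coefficient is local and at most $k/2$, whereas $\kappa$ is a worst-case quantity and can be far larger.

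\section{Preliminaries}

\subsection{Notations}

Let $\A$ be a real algebra, identified with $\R^D$ through a fixed basis. We write $\mathsf L_a,\mathsf R_a$ for left and right multiplication by $a$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. The variable $w$ commutes with all coefficients and takes complex values. The orders $p,q$ are fixed, and we put $n=p+q\ge1$ and $k=Dn$.

The horizon $T$ is large. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $T$ and of the particular model in the family, and $X\asymp Y$ if this holds in both directions. We write $X\approx Y$ if $X/Y$ lies between two powers of $\log T$. The letter $c_0$ denotes a sufficiently small constant.

A \emph{local algebra} over $\K\in\{\R,\C\}$ is an associative $\K$-algebra $\K1\oplus\mathfrak m$, where $\mathfrak m$ is a nilpotent ideal. A generic $r_0\in\mathfrak m$ maximizes the ranks of all powers of $\mathsf R_{r_0}$ at once. The sizes $\ell_1,\ell_2,\dots$ of the Jordan blocks of this $\K$-linear map form the \emph{generic Jordan type} \cite{jordan}. We put
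\[
\gamma=\dim_\R\K,\qquad \ell=\sum_j\ell_j=\dim_\K\A,\qquad S=\sum_j\ell_j^2 .
\]

A monic quaternion polynomial factors as $A=\prod_j(w-a_j)$ \cite{niven}. Let $\bar A$ have the conjugate coefficients, and put $\lambda_j=\mathrm{Re}\,a_j+i|\mathrm{Im}\,a_j|$. We define
\[
\nu_A=\bar AA=\prod_j(w-\lambda_j)(w-\bar\lambda_j),\qquad \chi_A=\prod_j(w-\lambda_j).
\]
The polynomial $\nu_A$ is real, and $\det\mathsf L_A=\det\mathsf R_A=\nu_A^2$.

\subsection{Rational Filters}

For a matrix series $f=\sum_{j\ge1}f_jw^{-j}$, put $\rho=1+1/T$ and
\[
E_f(t)=\sum_{j\le t}|f_j|^2,\qquad \|f\|_T^2=T\sum_j\rho^{-2j}|f_j|^2 .
\]
Thus $\|f\|_T^2$ is $T$ times the mean of $|f|^2$ on $|w|=\rho$.

\begin{lemma}\label{l:filter}
Suppose $\chi f$ is a polynomial for some monic scalar $\chi$ of degree $k$ with roots in $|w|\le1$. Then $E_f(Lt)\lesssim L^{2k}E_f(t)$ for $L\ge1$ and $t\ge k$. Moreover, for some constant $C_0\ge1$,
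\[
\|f\|_T^2\asymp TE_f(T)\asymp\sum_{j<T}(T-j)|f_j|^2,\qquad \sup_{|w|\ge\rho}|f(w)|\le C_0\|f\|_T .
\]
\end{lemma}

\begin{proof}
Let $b=\lfloor t/k\rfloor$ and $1\le a\le b$. The sequence $i\mapsto f_{a+ib}$ satisfies a recurrence of order $k$ whose roots are the $b$-th powers of those of $\chi$. Triangularizing its companion matrix gives
\[
|f_{a+ib}|\lesssim(1+i)^{k-1}\max_{0\le i'<k}|f_{a+i'b}|.
\]
Squaring and summing proves the first claim. The norm equivalences follow by summing over blocks of length $T$. Finally, $(\sum\rho^{-j}|f_j|)^2\le T\sum\rho^{-j}|f_j|^2\lesssim TE_f(T)$.
\end{proof}

\subsection{Semialgebraic Sets}

We use three standard facts \cite{bcr}.
\begin{itemize}
\item[(S1)] Sets defined by first-order formulas from polynomial inequalities are semialgebraic. In a semialgebraic family of subsets of $\R$, each member consists of boundedly many points and intervals, with semialgebraic endpoints.
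\item[(S2)] A compact semialgebraic set is the image of a finite disjoint union of cubes $[0,1]^a$ under a H\"older continuous semialgebraic map. This follows from triangulation and the \L ojasiewicz inequality.
\item[(S3)] A positive semialgebraic function of $T$ is asymptotic to $CT^\kappa$ for some $C>0$ and some rational $\kappa$.
\end{itemize}

\section{Online Learning for Hypercomplex ARMA}

The signal starts at rest, with $x_t=\epsilon_t=0$ for $t\le0$, and follows
\[
x_t=\sum_{i=1}^p\alpha_ix_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t,\qquad \alpha_i,\beta_i,x_t,\epsilon_t\in\A .
\]
Identifying each coefficient $a$ with the matrix $\mathsf L_a$, we set
\[
A=w^p-\sum_i\alpha_iw^{p-i},\qquad B=w^q+\sum_i\beta_iw^{q-i},\qquad H_\theta=w^{p-q}A^{-1}B,
\]
where $\theta=(A,B)$. Then $x=H_\theta\epsilon$, with $w^{-1}$ acting as the delay.

We call $\theta$ \emph{stable} if all roots of $\det A$ and $\det B$ lie in $|w|\le1$. Let $\Theta(\A)$ be the set of stable models with $|\alpha_i|,|\beta_i|\le c$. More generally, $\Theta$ may be any nonempty compact semialgebraic set of stable pairs of monic real $D\times D$ polynomials of degrees $p,q$.

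The learner predicts $\tilde x_t$ from the past. With $m_t=x_t-\epsilon_t$, its regret against the model that generated the data is
\[
R_T(\theta)=\E\sum_{t=1}^T\big(|x_t-\tilde x_t|^2-|\epsilon_t|^2\big)=\E\sum_{t=1}^T|m_t-\tilde x_t|^2 .
\]
The minimax regret $R_T^*$ is the infimum of $\sup_{\theta\in\Theta}R_T(\theta)$ over all learners, for $N(0,\sigma^2I)$ noise.

\subsection{A Distance between Models}

The model $\theta'$ predicts $y_t^{\theta'}=x_t-(H_{\theta'}^{-1}x)_t$. Under $\theta$ its error is $m_t-y^{\theta'}_t=(f_{\theta\theta'}\epsilon)_t$, where
\begin{equation}\label{e:f}
f_{\theta\theta'}=H_{\theta'}^{-1}H_\theta-I=B'^{-1}\big((A'-A)A^{-1}B+B-B'\big).
\end{equation}
Lemma~\ref{l:filter} applies to this filter with $\chi=\det A\det B'$. Define
\[
d_T(\theta,\theta')=\log\big(1+C_0\max\{\|f_{\theta\theta'}\|_T,\|f_{\theta'\theta}\|_T\}\big).
\]
This is a pseudometric, because $I+f_{\theta\theta''}=(I+f_{\theta'\theta''})(I+f_{\theta\theta'})$ and $\|fg\|_T\le C_0\|f\|_T\|g\|_T$.

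Let $N(T)$ be the largest size of a \emph{$1$-separated} subset of $\Theta$, that is, one with all distances $d_T>1$. On $|w|=\rho$ we have $|A^{-1}|\lesssim T^{Dp}$ and $|B'^{-1}|\lesssim T^{Dq}$. So (\ref{e:f}) gives
\begin{equation}\label{e:lip}
d_T(\theta,\theta')\lesssim T^{k+1/2}|\theta-\theta'|,\qquad \log N(T)\lesssim\log T .
\end{equation}
The definition of the norm also gives
\begin{equation}\label{e:scale}
e^{d_t}-1\le\sqrt{t/T}\,(e^{d_T}-1)\qquad(t\le T).
\end{equation}
Hence the packing and covering numbers at any fixed radius lie between $N(T/C)$ and $N(CT)$. We use this to change constant radii without further comment.

\subsection{Clipped Exponential Weights}

The signal may grow polynomially in $T$. Algorithm~1 therefore forms a rough prediction first and clips all candidate predictions to a small ball around it. This permits a learning rate close to $1/\sigma^2$.

\begin{algorithm}[htb]
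\caption{hARMA-CEW$(\Theta,T)$}
\textbf{Initialization:} a maximal $1$-separated set $\N\subset\Theta$;

\qquad $t_0=\lceil(\log T)^{2k+8}\rceil$, \ $b=(\log T)^{-2}$, \ $\eta=\sigma^{-2}(1-1/\log T)$.

If $T$ is below a large constant, predict $0$ throughout.

Otherwise run hARMA-CEW$(\Theta,t_0)$ for the first $t_0$ rounds, and continue as follows.

\textbf{for} $t=t_0+1$ \textbf{to} $T$ \textbf{do}

\qquad pilot: $\hat m_t=y_t^{\hat\theta}$, where $\hat\theta$ minimizes $\sum_{s<t}|x_s-y_s^{\theta'}|^2$ over $\theta'\in\N$;

\qquad clipping: $\tilde y_t^{\theta'}=$ the projection of $y_t^{\theta'}$ onto the ball of radius $b$ around $\hat m_t$;

\qquad weights: $\pi_t(\theta')\propto\exp\big(-\frac\eta2\sum_{t_0<s<t}|x_s-\tilde y_s^{\theta'}|^2\big)$;

\qquad prediction: $\tilde x_t=\sum_{\theta'\in\N}\pi_t(\theta')\tilde y_t^{\theta'}$;

\textbf{end for}
\end{algorithm}

\emph{Remark 1:} General families $\Theta$ include sparsity patterns, rank constraints and structured state-space models. A system $H=I+C(w-F)^{-1}K$, in which $F$ and $F-KC$ have spectral radius at most one, is covered by $A=\det(w-F)I$ and $B=AH$.

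\section{Regret Bound Analysis}

The assumptions are the following.
\begin{enumerate}
\item The family $\Theta$ is a compact semialgebraic set of stable models.
\item The noise terms are independent, with mean zero and covariance $\sigma^2I$. They satisfy $\E\exp(|\epsilon_t|^2/C)\le2$ for a constant $C$.
\end{enumerate}
From Section~\ref{s:vol} on, we take $\Theta=\Theta(\A)$ and also assume that
\begin{enumerate}
\item[3.] The bound $c$ is sufficiently large in terms of $\A$, $p$ and $q$.
\end{enumerate}

\subsection{Reduction to a Packing Number}

\begin{lemma}\label{l:upper}
Algorithm 1 satisfies $\sup_\theta R_T(\theta)\le2\sigma^2\log N(T)+O(\log\log T)$.
\end{lemma}

\begin{proof}
Fix $\theta$. For $\theta'\in\N$ write $f=f_{\theta\theta'}$ and $u=f\epsilon$. By maximality, some $\theta^\circ\in\N$ has $\|f_{\theta\theta^\circ}\|_T\lesssim1$. Fix a large $M$, and let $L=\lceil C\log T\rceil$ with $C$ large. With probability at least $1-T^{-M}$, the following hold for all $\theta'\in\N$ and $t\le T$:
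\begin{itemize}
\item[(a)] $|u_t|^2\lesssim E_f(t)\log T$;
\item[(b)] $|\sum_{s\le t}\langle\epsilon_s,u_s\rangle|\le\frac14\sum_{s\le t}|u_s|^2+O(\log T)$;
\item[(c)] $\sum_{s\le t}|u_s|^2\gtrsim\|f\|^2_{\lfloor t/L\rfloor}$, if $t\ge t_0$.
\end{itemize}
Here (a) is a sub-Gaussian tail bound, and (b) is the exponential supermartingale inequality. For (c), take $L$ disjoint blocks of length $l=\lfloor t/L\rfloor$. Conditionally on the past, the energy of $u$ in a block has mean $\gtrsim\|f\|_l^2$. Its second moment is at most a constant times its squared mean. By the Paley--Zygmund inequality, the block has energy $\gtrsim\|f\|_l^2$ with conditional probability bounded below. So all $L$ blocks fail with probability $e^{-\Omega(L)}$. A union bound, allowed by (\ref{e:lip}), gives (a)--(c).

On this event, (a) bounds the total energy of $u$ for $\theta^\circ$ by $O(\log T)$. By (b), the pilot chosen at time $t>t_0$ then has $\sum_{s<t}|u_s|^2\lesssim\log T$. By (c) and Lemma~\ref{l:filter}, its filter has $E_f(t)\lesssim(\log T)^{2k+2}/t$. Using (a) again gives $|m_t-\hat m_t|\le b$.

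Call round $t$ \emph{good} if $|m_t-\hat m_t|\le b$. This event is determined by the past. All predictions lie in the convex hull of the $y_t^{\theta'}$, so their errors are at most $T^{O(1)}\max_s|\epsilon_s|$, with an exponent independent of $M$. For $M$ large, bad rounds therefore contribute $O(1)$ to each expectation below.

Define the potential
\[
W_t=\frac1{|\N|}\sum_{\theta'}\exp\Big(\frac\eta2\sum_{t_0<s\le t}\big(|x_s-\tilde x_s|^2-|x_s-\tilde y_s^{\theta'}|^2\big)\Big).
\]
The vectors $\Delta_{\theta'}=\tilde y_t^{\theta'}-\tilde x_t$ have $\pi_t$-mean zero and norm at most $2b$. For $|v|\le1$ we have $\E e^{\langle v,\epsilon_t\rangle}\le\exp(\frac12\sigma^2|v|^2(1+O(|v|)))$. Consequently
\[
\E\Big[\frac{W_t}{W_{t-1}}\,\Big|\,\text{past}\Big]\le\sum_{\theta'}\pi_t(\theta')\exp\Big(\eta\langle m_t-\tilde x_t,\Delta_{\theta'}\rangle-\frac{\eta|\Delta_{\theta'}|^2}{4\log T}\Big).
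\]
In a good round $|m_t-\tilde x_t|\le2b$, and $e^y\le1+y+y^2$ for $|y|\le1$ shows that the right side is at most $1$. In a bad round its logarithm is at most $2\eta b|m_t-\tilde x_t|$. Hence $\E\log W_T\le O(1)$.

Now keep only the term $\theta^\circ$ in $W_T$. In good rounds clipping moves its prediction closer to $m_t$, and $\sum_t\E|m_t-y_t^{\theta^\circ}|^2\lesssim1$. So the regret after time $t_0$ is at most
\[
\frac2\eta\log|\N|+O(1)\le2\sigma^2\log N(T)+O(1).
\]
By induction the algorithm has regret $O(\log T)$ at every horizon. The first $t_0$ rounds therefore cost $O(\log\log T)$.
\end{proof}

\begin{lemma}\label{l:lower}
For some $t\asymp T/\log T$, we have $R_T^*\ge2\sigma^2\log N(t)-O(1)$.
\end{lemma}

\begin{proof}
Let $L=\lceil C\log T\rceil$ and $t=\lfloor T/L\rfloor$. Take a largest $1$-separated set for $d_t$, and two of its elements, ordered so that $\|f_{\theta\theta'}\|_t\gtrsim1$. Let $g_j$ be the block Toeplitz matrix of $I+f_{\theta\theta'}$ on $j$ time steps. It is lower triangular with unit diagonal. The Hellinger affinity of the two laws of $(x_1,\dots,x_T)$ is $e^{-\phi(T)/2}$, where
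\[
\phi(j)=\log\det\frac{I+g_jg_j^{\top}}2 .
\]

If $s_i$ are the singular values of $g_t$, then $\prod s_i=1$, and so
\[
\phi(t)=\sum_i\log\cosh\log s_i,\qquad |g_t-I|^2=\sum_i(s_i^2-1-2\log s_i).
\]
These sums are comparable when $\phi(t)\le1$. By Lemma~\ref{l:filter}, $\phi(t)\gtrsim1$.

Next, $\phi(T)$ is the log determinant of the covariance of $(v+g_Tv')/\sqrt2$, for independent standard Gaussian $v,v'$. Factor this determinant over consecutive blocks of length $t$. Conditioning on all earlier $v,v'$ only decreases the conditional covariance of a block. Since $\phi\ge0$, this gives $\phi(T)\ge L\phi(t)$.

For $C$ large, maximum likelihood thus identifies a uniformly chosen element of the set with error probability at most $1/T$. By Fano's inequality, the mutual information between that element and the data is at least $\log N(t)-O(1)$. So is the average divergence from the true law to any fixed law $Q$.

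By convexity we may assume the learner is deterministic. It defines a law $Q$ with conditionals $N(\tilde x_s,\sigma^2I)$, and the divergence to this $Q$ is exactly $R_T(\theta)/(2\sigma^2)$.
\end{proof}

\subsection{Existence of a Rational Exponent}

Using (S2), pull $d_T$ back to a union of cubes, with normalized Lebesgue measure $\mu$. Let $U_T(\theta,r)$ be the closed ball of radius $r$. By (\ref{e:lip}) and H\"older continuity, $\mu(U_T(\theta,1))\ge T^{-C}$. Put
\[
Z(T)=\int\frac{d\mu(\theta)}{\mu(U_T(\theta,1))}.
\]

\begin{lemma}\label{l:Z}
We have $Z(T)\le N(CT)$, and $N(t)\le2Z(T)$ for some $t\asymp T/\log^2T$.
\end{lemma}

\begin{proof}
The space splits into at most $N(CT)$ cells of diameter at most $1$. Each contributes at most $1$ to $Z(T)$.

For the second claim, choose $L\asymp\log T$ with $2^L>T^C$. Put $r=1/(2L)$ and $t=Tr^2/3$. By (\ref{e:scale}), $U_T(\theta,1)\subset U_t(\theta,r)$. Since the total mass is $1$, for each $\theta$ there is $1\le j\le L$ with
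\[
\mu(U_t(\theta,(j+1)r))\le2\mu(U_t(\theta,jr)).
\]
For $\theta'\in U_t(\theta,jr)$ we have $U_T(\theta',1)\subset U_t(\theta,(j+1)r)$. So $U_t(\theta,1/2)$ contributes at least $1/2$ to $Z(T)$. These balls are disjoint along a $1$-separated set for $d_t$.
\end{proof}

\begin{lemma}\label{l:int}
Let $F(T,y,v)$ be semialgebraic, with $v\in[0,1]^a$ and $0\le F\le T^M$. There is a semialgebraic function $F^\sharp(T,y)\ge0$ such that, for every $M'>0$,
\[
F^\sharp\le\int F\,dv\lesssim(\log T)^aF^\sharp+T^{-M'}.
\]
\end{lemma}

\begin{proof}
For $a=1$ take $F^\sharp=\sup_{u>0}u\cdot\mathrm{length}\{v:F>u\}$. This is semialgebraic by (S1), and is at most $\int F\,dv$. Integrating the lengths over $u$ gives $\int F\,dv\le T^{-M'}+F^\sharp\log T^{M+M'}$. For general $a$, repeat this one coordinate at a time.
\end{proof}

These lemmas combine into the general law.

\begin{theorem}\label{t:law}
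Under Assumption 1 there is a rational $\kappa\ge0$ such that $N(T)\approx T^\kappa$ and
\[
R_T^*=2\kappa\sigma^2\log T+O(\log\log T).
\]
Algorithm 1 attains this bound for every noise satisfying Assumption 2. In particular, the result holds for ARMA$(p,q)$ over every finite-dimensional real algebra.
\end{theorem}

\begin{proof}
The quantity $\|f_{\theta\theta'}\|_T^2$ is rational in $(\theta,\theta',T)$, since it is obtained by solving a discrete Lyapunov equation. So the balls $U_T(\theta,1)$ form a semialgebraic family.

Apply Lemma~\ref{l:int} to their indicators. Their measures are at least $T^{-C}$, so the additive error can be absorbed. Thus $1/\mu(U_T(\theta,1))\approx F(T,\theta)$ uniformly, for a semialgebraic $F$ between $1$ and a power of $T$. Apply Lemma~\ref{l:int} to $F$, and then (S3), to get $Z(T)\approx T^\kappa$. Lemma~\ref{l:Z} gives $N(T)\approx T^\kappa$, and Lemmas~\ref{l:upper} and~\ref{l:lower} finish the proof.
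\end{proof}

\emph{Remark 2:} If $\Theta$ is defined over the algebraic numbers, each step in the construction of $\kappa$ is effective \cite{bpr}. So $\kappa$ is computable.

\emph{Remark 3:} For $\Theta(\A)$, excluding roots on the unit circle does not change $R_T^*$. Multiplying $\alpha_i,\beta_i$ by $r^i$ with $r\uparrow1$ approximates any stable model by strictly stable ones. The regret of a fixed learner is lower semicontinuous in $\theta$, by Fatou's lemma.

\subsection{A Volume Formula for Autoregressions}\label{s:vol}

We write $\kappa(p,q)$ for the exponent of $\Theta(\A)$. Until further notice $\A$ is associative and unital. Then $|\mathsf L_a|\asymp|a|$, and we may compute inside $\A\otimes\C$. Reversing the order of products shows that $\kappa(0,q)$ equals $\kappa(q,0)$ of the opposite algebra.

We now substitute $\rho w$ for $w$ and renormalize all polynomials to be monic. The relevant circle becomes the unit circle, and $\|f\|_T=\sqrt T\|f\|_2$, where $\|\cdot\|_2$ is the $L^2$ norm on that circle. All roots have \emph{depth} $1-|\lambda|\gtrsim1/T$. Conversely, every model with coefficients at most $c/2$ and depths at least $1/T$ belongs to $\Theta$.

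For a monic complex $\chi$ with roots $\lambda_i$ in the open unit disc, put
\[
\delta_{ij}=|1-\lambda_i\bar\lambda_j|,\qquad h_i=\delta_{ii},\qquad \Phi(\chi)=\prod_{i,j}\delta_{ij}^{-1}.
\]
Note that $\Phi(\chi^a)=\Phi(\chi)^{a^2}$ and $|\lambda_i-\lambda_j|\le\delta_{ij}$.

\begin{lemma}\label{l:roots}
Let $\chi,\chi'$ be monic of the same bounded degree, with the roots of $\chi$ in the open unit disc. Suppose $|\chi'/\chi-1|\le c_0$ on the unit circle. Then the roots can be matched so that $|\lambda_i'-\lambda_i|\lesssim h_i$ and $1-|\lambda_i'|\asymp h_i$. If $\chi=\nu_P$ and $\chi'=\nu_{P'}$, the roots of $\chi_P$ and $\chi_{P'}$ can be matched in the same way.
\end{lemma}

\begin{proof}
Let $\chi^*=\prod(1-\bar\lambda_iw)$. By the maximum principle, $|\chi'-\chi|\le c_0|\chi^*|$ in the disc. Outside the discs $|w-\lambda_i|<\frac12|1-\bar\lambda_iw|$ we have $|\chi|\ge2^{-\deg\chi}|\chi^*|$. By Rouch\'e's theorem, each component of their union contains equally many roots of $\chi$ and $\chi'$. Each component has bounded hyperbolic diameter, which proves the first claim. For the second, conjugation permutes the components, so conjugate pairs can be matched.
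\end{proof}

Let $q=0$, and let $V$ be the $k$-dimensional real space of polynomials over $\A$ of degree less than $p$. Write $G(A)$ for the determinant of the quadratic form $\xi\mapsto\|\xi A^{-1}\|_2^2$ on $V$.

\begin{lemma}\label{l:vol}
There is a bounded set $\Theta^+$ of monic polynomials, with all depths $\gtrsim1/T$, such that
\[
T^{k/2}\int_\Theta\sqrt{G(A)}\,dA\lesssim N(CT),\qquad N(T)\lesssim T^{k/2}\int_{\Theta^+}\sqrt{G(A)}\,dA .
\]
\end{lemma}

\begin{proof}
Here $f_{\theta\theta'}=(A'-A)A^{-1}$. A cell of diameter at most $1$ containing $A$ therefore lies in an ellipsoid of volume $\asymp T^{-k/2}G(A)^{-1/2}$. So each such cell contributes $O(1)$ to the left side of the first inequality.

For the second, consider the ellipsoids $\{A+\xi:\|\xi A^{-1}\|_T\le c_0\}$, with $A$ in a $1$-separated set. On each of them, Lemma~\ref{l:filter} gives $A'A^{-1}=1+O(c_0)$ uniformly on the circle. Hence the ellipsoids are disjoint, and $G(A')\asymp G(A)$ on each. Applying Lemma~\ref{l:roots} to the determinants shows that they lie in a set $\Theta^+$ as stated. Each contributes $\gtrsim1$ to the right side.
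\end{proof}

To evaluate $G$, let $M$ be multiplication by $w$ on $V\cong\A[w]/\A[w]A$. The coefficient of $w^{-j-1}$ in $\xi A^{-1}$ is the coefficient of $w^{p-1}$ in $M^j\xi$. Any $p$ consecutive such coefficients determine the first of the corresponding vectors $M^j\xi$, through a bounded linear map. Therefore
\begin{equation}\label{e:gram}
G(A)\asymp\det\Gamma(M),\qquad \Gamma(M)=\sum_{j\ge0}M^{*j}M^j .
\end{equation}
A similarity that is bounded and has a bounded inverse changes $\det\Gamma$ by a bounded factor.

For the companion operator $M_\chi$ of a scalar polynomial, the complex determinant satisfies
\begin{equation}\label{e:cauchy}
\det\Gamma(M_\chi)\asymp\Phi(\chi).
\end{equation}
Indeed, the Gram determinant of the functions $1/(w-\lambda_i)$ is the Cauchy determinant $\Phi(\chi)\prod_{i<j}|\lambda_i-\lambda_j|^2$. Passing to the basis $w^j/\chi$ removes the Vandermonde factor, and repeated roots follow by continuity.

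\begin{lemma}\label{l:integral}
Let $S\ge1$ be an integer and $p\ge1$. Integrating over monic polynomials of degree $p$ over $\K$ with all depths $\gtrsim1/T$, we have
\[
\int\Phi(\chi)^{\gamma S/2}d\chi\approx T^e,\qquad
e=\begin{cases}0,&S=1,\\ \frac\gamma2\big((S-1)p^2-p\big)+\gamma-1,&S\ge2.\end{cases}
\]
The same holds with depths at least $1/T$ in any fixed neighbourhood of $(w-\zeta)^p$, where $\zeta\in\K$ and $|\zeta|=1$.
\end{lemma}

\begin{proof}
Use the roots as coordinates. For $\K=\R$, treat each possible number of real roots separately. The Jacobian is a constant times $\prod_{i<j}|\lambda_i-\lambda_j|^\gamma$. So the integrand is
\begin{equation}\label{e:integrand}
\lesssim\prod_ih_i^{-\gamma S/2}\prod_{i<j}\delta_{ij}^{-\gamma(S-1)} .
\end{equation}
For $S=1$ this has a polylogarithmic integral, and the lower bound is trivial. Let $S\ge2$. We use that $\delta_{ij}\gtrsim1/T+\varphi_{ij}$, where $\varphi_{ij}$ is the angle between the two roots.

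If $\K=\C$, each radial integral is $\lesssim T^{S-1}$. The second product is $\lesssim T^{(S-1)p(p-1)}$. Keeping the factors with $j=i+1$ and integrating the angles successively gains $T^{-(p-1)}$. The total is $T^e$.

If $\K=\R$, a real root contributes $\lesssim T^{S/2-1}\log T$. A conjugate pair, together with its own factor $\delta_{ij}$, contributes $\lesssim T^{S-1}\cdot T^{S-2}\log T$. Bound each remaining factor by $T^{S-1}$. Up to logarithms, the total is $T^{p(S/2-1)+(S-1)p(p-1)/2}=T^e$.

For the lower bound, take all depths and mutual distances of order $1/T$. For $\K=\R$, take real roots near $\zeta$. For $\K=\C$, let the cluster lie anywhere along a short fixed arc through $\zeta$. This set has measure $\gtrsim T^{\gamma-1-\gamma p(p+1)/2}$, and $\Phi\asymp T^{p^2}$ on it.
\end{proof}

\subsection{Regret Exponent of Local and Commutative Algebras}

In a local algebra we write $A=\chi+r$, where $\chi$ is monic over $\K$ and $r$ has coefficients in $\mathfrak m$. Stability depends only on $\chi$.

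\begin{lemma}\label{l:local}
We have $G(\chi+r)\lesssim\Phi(\chi)^{\gamma S}$ for bounded $r$. The reverse inequality holds for $r$ in a fixed neighbourhood of the constant polynomial $r_0$.
\end{lemma}

\begin{proof}
Complexify if $\K=\R$. For $y\in\mathfrak m$ near $r_0$, the powers of $\mathsf R_y$ have the same ranks as those of $\mathsf R_{r_0}$, by maximality and semicontinuity. So $\mathsf R_y$ lies in the similarity orbit of $\mathsf R_{r_0}$. A local holomorphic section of the orbit map gives $\mathsf R_y=J(y)\mathsf R_{r_0}J(y)^{-1}$, with $J$ holomorphic.

Suppose $r(w)$ is close to $r_0$ on $|w|\le2$. The space $V$ is the cokernel of $\chi+\mathsf R_{r(w)}$, which can be computed with functions holomorphic on that disc. Multiplication by $J(r(w))^{-1}$ identifies it with the cokernel of $\chi+\mathsf R_{r_0}$. Eliminating generators along each Jordan block identifies the latter with
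\[
\bigoplus_j\C[w]/(\chi^{\ell_j}).
\]
These isomorphisms commute with $w$. They depend continuously on $(\chi,r)$ in a compact set, which includes the $\chi$ with roots on the circle. So $M$ is boundedly similar to $\bigoplus_jM_{\chi^{\ell_j}}$. Now (\ref{e:gram}) and (\ref{e:cauchy}) give $G\asymp\Phi(\chi)^{\gamma S}$.

Finally, $A^{-1}=\sum_{j<\ell}(-r)^j\chi^{-j-1}$. For fixed $\chi$, the function $G(\chi+r)$ is thus a polynomial of bounded degree in the real coordinates of $r$. Its supremum on a bounded set is at most a constant times its supremum on the fixed neighbourhood.
\end{proof}

\begin{theorem}\label{t:local}
Let $\A$ be a local algebra over $\K$. Put $\psi(0)=0$ and, for $p\ge1$,
\[
\psi(p)=\begin{cases}\gamma p/2,&\A=\K,\\ \frac\gamma2\big((S-1)p^2+(\ell-1)p\big)+\gamma-1,&\A\ne\K.\end{cases}
\]
Then $\kappa(p,0)=\psi(p)$. The same formula gives $\kappa(0,q)$, with the Jordan type of left multiplication. If $\A$ is commutative, then
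\[
\kappa(p,q)=\psi(p)+\psi(q).
\]
For any commutative associative unital algebra, $\kappa$ is the sum of these values over its local factors.
\end{theorem}

\begin{proof}
Lemmas~\ref{l:vol}--\ref{l:local} give $\kappa(p,0)=\gamma\ell p/2+e=\psi(p)$. The MA case follows by passing to the opposite algebra.

Let $\A$ be commutative and $p,q\ge1$. Then $1+f=(A'/A)(B/B')$ for $f=f_{\theta\theta'}$. Multiplying coverings for $A$ and $B$ gives $\kappa(p,q)\le\psi(p)+\psi(q)$.

For the reverse inequality, restrict $A$ to a small neighbourhood of $(w-1)^p+r_0$, and $B$ to one of $(w+1)^q+r_0$. For two such models put $\xi=A'-A$ and $\xi'=B'-B$. Then
\[
\xi B-A\xi'=AB'f .
\]
The two base polynomials are coprime, so $(\xi,\xi')\mapsto\xi B-A\xi'$ is uniformly injective. Hence $|\xi|+|\xi'|\lesssim\|f\|_2$.

On the left half of the circle, $A^{-1}$ is bounded. On the right half, $B^{-1}$ is bounded and $\xi/A=(B'f+\xi')/B$. Therefore $\|\xi/A\|_2\lesssim\|f_{\theta\theta'}\|_2$. Symmetrically, $\|\xi'/B\|_2\lesssim\|f_{\theta'\theta}\|_2$.

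Within these neighbourhoods, every cell of diameter at most $1$ thus lies in a product of two ellipsoids. The first argument of Lemma~\ref{l:vol} bounds $N(CT)$ below by the product of the two integrals. The lower bounds of Lemmas~\ref{l:integral} and~\ref{l:local} give $\kappa(p,q)\ge\psi(p)+\psi(q)$.

A commutative algebra is a product of local algebras over $\R$ or $\C$. The filters split along the factors, so coverings and packings multiply, and the exponents add.
\end{proof}

\subsection{Regret Exponent of Quaternions and Dual Quaternions}

Let $\A=\Hq[z]/(z^s)$, with $z$ central. The case $s=1$ gives the quaternions, and $s=2$ the dual quaternions. Write $A_0$ for $A$ modulo $z$, and put $\chi=\chi_{A_0}$.

\begin{lemma}\label{l:qgram}
We have $G(A)\lesssim\Phi(\chi)^{4s^2}$ for bounded $A$. The reverse inequality holds in a fixed neighbourhood of $(w-i)^p+z$.
\end{lemma}

\begin{proof}
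View $V$ as the left $\Hq$-space of rows of length $sp$. Then $M\xi=\xi X$ for a bounded quaternion matrix $X$. Its standard eigenvalues $\lambda_j$ are the roots of $\chi$, each repeated $s$ times. Put $\Gamma=\sum_jX^jX^{*j}$, and let $\mathrm{Det}\,\Gamma$ be the product of its $sp$ eigenvalues. By (\ref{e:gram}), $G\asymp(\mathrm{Det}\,\Gamma)^4$. It suffices to prove $\mathrm{Det}\,\Gamma\lesssim\prod_{i,j}\delta_{ij}^{-1}$.

By the quaternion Schur theorem \cite{zhang}, we may take $X$ upper triangular with diagonal $(\lambda_j)$. Deleting the first row and column of $\Gamma$ gives the corresponding matrix for the lower right block of $X$. By the Schur complement formula and induction, it is enough to show
\begin{equation}\label{e:energy}
(\Gamma^{-1})_{11}\gtrsim h_1\prod_{j>1}\delta_{1j}^2 .
\end{equation}

Pass to the complex representation of size $2sp$. The first basis vector $v$ satisfies $Xv=\lambda_1v$. Put $u_j=X^{*j}\Gamma^{-1}v$ and $u(w)=\sum_ju_jw^j$. Then $\sum_jX^ju_j=v$ and $\|u\|_2^2=(\Gamma^{-1})_{11}$. The first identity shows that $(w-X)^{-1}(u(w)-v)$ is holomorphic in the disc. Define
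\[
\Psi(w)=\prod_j\big((1-\bar\lambda_jw)^{-1/2}+(1-\lambda_jw)^{-1/2}\big)^2 .
\]
The two terms in each factor have arguments in $(-\pi/4,\pi/4)$, so their sum is comparable to the larger one. Triangularity then gives $|(w-X)^{-1}|\lesssim|\Psi(w)|$ on the circle. Since all $\mathrm{Im}\,\lambda_j\ge0$, we also have $|\Psi(\lambda_1)|\asymp\prod_j\delta_{1j}^{-1}$. The function
\[
F(w)=\frac{w-\lambda_1}{1-\bar\lambda_1w}\cdot\frac{(w-X)^{-1}u(w)}{\Psi(w)}
\]
is holomorphic in the disc, with $\|F\|_2\lesssim\|u\|_2$ and $|F(\lambda_1)|\asymp\prod_{j>1}\delta_{1j}$. The Hardy space bound $h_1|F(\lambda_1)|^2\le\|F\|_2^2$ proves (\ref{e:energy}).

At $A=(w-i)^p+z$, the matrix $X$ has complex entries and is similar to one Jordan block with eigenvalue $i$. Its complex representation $X\oplus\bar X$ therefore has a cyclic vector. For nearby $A$ the same vector has a well-conditioned Krylov matrix. So the complex representation is boundedly similar to the companion matrix of $\nu_{A_0}^s$. By (\ref{e:cauchy}), $G\asymp\Phi(\nu_{A_0})^{2s^2}\asymp\Phi(\chi)^{4s^2}$.
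\end{proof}

\begin{lemma}\label{l:density}
The image of Lebesgue measure on a bounded set under $A\mapsto\chi$ has bounded density. The image of a fixed neighbourhood of $(w-i)^p+z$ has density bounded below near $(w-i)^p$.
\end{lemma}

\begin{proof}
We may assume $s=1$. Consider the map $(a,Q)\mapsto(w-a)Q$, where $Q=\sum_jQ_jw^j$ is monic. Dividing its derivative on the left by $w-a$ shows that its Jacobian is that of $\xi\mapsto\sum_ja^j\xi Q_j$ on $\Hq$. Conjugate $a$ to its complex representative $\lambda$. The map becomes complex linear with determinant $\nu_Q(\lambda)$, so the real Jacobian is $|\nu_Q(\lambda)|^2$.

By induction, the surjection $(a_j)\mapsto\prod_j(w-a_j)$ has Jacobian $\lesssim\prod_{i<j}|\lambda_i-\lambda_j|^2$. This product is the Jacobian of $(\lambda_j)\mapsto\chi$. Also, $a\mapsto\lambda$ sends Lebesgue measure to a locally bounded density. This proves the first claim.

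Near $(w-i)^p$, the map $A\mapsto\chi$ is smooth and is the identity on complex polynomials. It is therefore a submersion, which proves the second claim.
\end{proof}

\begin{theorem}\label{t:quat}
For $\A=\Hq[z]/(z^s)$ and $p\ge1$,
\[
\kappa(p,0)=\kappa(0,p)=(2s^2-1)p^2+(2s-1)p+1 .
\]
For $\A=\Hq$ and all $p,q$ with $n=p+q\ge1$,
\[
\kappa(p,q)=n^2+n+1 .
\]
\end{theorem}

\begin{proof}
For the first formula, combine Lemmas~\ref{l:vol}, \ref{l:qgram} and~\ref{l:density} with Lemma~\ref{l:integral}, taking $\gamma=2$, $S=2s^2$ and $k=4sp$. Conjugation identifies $\A$ with its opposite algebra, which gives the MA case. Now let $\A=\Hq$.

\emph{Upper bound.} We have $A^{-1}B=P/\nu_A$, where $P=\bar AB$ is a stable monic polynomial of degree $n$. Take a maximal $c_0$-separated set of MA$(n)$ models, and assign to $P$ an element $P'$ within distance $c_0$. Then $\nu_P/\nu_{P'}=1+O(c_0)$ on the circle. By Lemma~\ref{l:roots}, the roots of $\chi_A$ lie within $O(h_i)$ of $p$ of the roots $\lambda_i$ of $\chi_{P'}$, with distinct indices $i$ and comparable depths.

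Divide each of these neighbourhoods into $O(Th_i)$ squares of side $c_0\sqrt{h_i/T}$. For admissible roots $\lambda,\lambda'$ in one square,
\[
\Big\|\frac{w-\lambda'}{w-\lambda}-1\Big\|_T\asymp\sqrt{T/h_i}\;|\lambda-\lambda'|\lesssim c_0 .
\]
The polynomials $\nu_A$ are central. So two models with the same $P'$ and the same squares are at distance less than $1$. Since $Th_i\gtrsim1$, we get
\[
N(T)\lesssim\sum_{P'}\prod_{i=1}^nTh_i(P').
\]

By Lemma~\ref{l:roots}, this product is constant up to bounded factors on the disjoint ellipsoids from the proof of Lemma~\ref{l:vol}. Lemmas~\ref{l:qgram} and~\ref{l:density} therefore give
\[
N(T)\lesssim T^{3n}\int\prod_ih_i^{-1}\prod_{i<j}\delta_{ij}^{-2}\,d\lambda
\lesssim T^{3n+n(n-1)-(n-1)}\log^nT .
\]
The angles are integrated as in Lemma~\ref{l:integral}. The exponent equals $n^2+n+1$.

\emph{Lower bound.} We return to the original variable $w$. Fix $\varphi\in[\pi/3,2\pi/3]$. Let $u_1,\dots,u_n$ be unit imaginary quaternions in a small fixed cap of the sphere. Put
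\[
a_j=\cos\varphi+u_j\sin\varphi,\qquad P_j=(w-a_j)\cdots(w-a_n),\qquad \nu=w^2-2w\cos\varphi+1 .
\]
Let $\bar A$ be the product of the first $p$ factors of $P_1$, and let $B$ be the product of the others. This model is stable, and $A^{-1}B=P_1/\nu^p$.

Consider two such models with the same $\varphi$ and distance at most $1$. Let $j$ be the first index with $u_j\ne u_j'$. Then
\[
1+f=P_j'^{-1}P_j=\bar P_j'P_j/\nu^{\,n-j+1}.
\]
By Lemma~\ref{l:filter}, this is bounded on $|w|\ge\rho$. So the polynomial $\bar P_j'P_j$ is $O(T^{-(n-j+1)})$ on a disc of radius $1/T$ within $O(1/T)$ of $\lambda=e^{\iota\varphi}$. Here $\iota$ denotes the central imaginary unit of $\Hq\otimes\C$. The degree is bounded, so the same estimate holds at $\lambda$.

In $\Hq\otimes\C\cong\C^{2\times2}$, the factors at $\lambda$ are the rank-one matrices $(\iota+u_l')\sin\varphi$ and $(\iota-u_l)\sin\varphi$. The norm of a product of rank-one matrices of size $\asymp1$ is comparable to the product of the norms of the adjacent products. Since the cap is small, all these have size $\asymp1$, except for
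\[
(\iota+u_j')(\iota-u_j)=-1-u_j'u_j+\iota(u_j'-u_j).
\]
We conclude that $|u_j-u_j'|\lesssim T^{-(n-j+1)}$. Choose each $u_j$ from a grid on the cap with spacing $CT^{-(n-j+1)}$. For $C$ large, this gives $\gtrsim T^{n(n+1)}$ models that are $1$-separated.

Finally, suppose models with angles $\varphi,\varphi'$ are at distance at most $1$. Then $|H|\asymp|H'|$ and $|H^{-1}|\asymp|H'^{-1}|$ on $|w|=\rho$. The rank-one calculation gives $|P_1(\lambda)|\asymp1$. So at $w=\rho\lambda$ we have $|H|\asymp T^p$ and $|H^{-1}|\asymp T^q$. At the same point, $|H'|\lesssim|\varphi-\varphi'|^{-p}$ and $|H'^{-1}|\lesssim|\varphi-\varphi'|^{-q}$. Hence $|\varphi-\varphi'|\lesssim1/T$. A grid of angles with spacing $C/T$ supplies a further factor $\asymp T$, and $N(T)\gtrsim T^{n^2+n+1}$.
\end{proof}

\subsection{Which Algebras Obey the Parameter Count}

The exact values above yield a dichotomy for all associative algebras.

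\begin{theorem}\label{t:dich}
Let $\A$ be an associative unital real algebra of dimension $D$. If $\A$ is a product of copies of $\R$ and $\C$, then $2\kappa(p,q)=D(p+q)$. Otherwise
\[
\tfrac34(p+q)^2\le\kappa(p,q)\le\tfrac32D^2(p+q)^2 .
\]
These two bounds also hold for every Cayley--Dickson algebra obtained from $\Hq$ by repeated doubling, including the octonions and sedenions.
\end{theorem}

\begin{proof}
The first claim is part of Theorem~\ref{t:local}. The upper bound holds for every algebra, since (\ref{e:lip}) gives $\kappa\le k(k+\frac12)$.

If $\A$ has a nonzero nilpotent element, it contains the dual numbers $\R[z]/(z^2)$ as a unital subalgebra. Restricting the coefficients to this subalgebra preserves stability, and changes the norms of the filters by bounded factors. Theorem~\ref{t:local} gives
\[
\kappa\ge\tfrac12(3p^2+p+3q^2+q)\ge\tfrac34n^2 .
\]
If $\A$ has no nonzero nilpotent element, the theorems of Wedderburn and Frobenius make it a product of copies of $\R$, $\C$ and $\Hq$. A factor $\Hq$ gives $\kappa\ge n^2+n+1$ by Theorem~\ref{t:quat}.

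Under the doubling rule $(a,b)(c,d)=(ac-\bar db,\,da+b\bar c)$, the operator $\mathsf L_a$ extends to $\mathsf L_a\oplus\mathsf R_a$. Likewise, $\mathsf R_a$ extends to $\mathsf R_a\oplus\mathsf R_{\bar a}$. So a quaternion model acts block diagonally on every later algebra, and each block of $A$ has determinant $\nu_A^2$. The same holds for $B$. The model stays stable, and its first block is the original model. Hence $\kappa\ge n^2+n+1$ again.
\end{proof}

\section{Examples}

The values in this section are computed from the theorems.

\emph{Example 1} (four channels): Each algebra below has dimension four, so its AR$(p)$ model has $4p$ real parameters. The last column is the coefficient of $\sigma^2\log T$ in the minimax regret.
\begin{center}
\begin{tabular}{lcc}
\hline
Algebra & Generic Jordan type & $2\kappa(p,0)$\\
\hline
Separate channels $\R^4$, tessarines $\C^2$ & & $4p$\\
Quaternions & & $2p^2+2p+2$\\
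$\R[x,y,z]/(x,y,z)^2$ & $(2,1,1)$ & $5p^2+3p$\\
Grassmann algebra on two generators & $(2,2)$ & $7p^2+3p$\\
Hyper-dual numbers $\R[x,y]/(x^2,y^2)$ & $(3,1)$ & $9p^2+3p$\\
$\R[z]/(z^4)$ & $(4)$ & $15p^2+3p$\\
\hline
\end{tabular}
\end{center}

\emph{Example 2} (quaternion models): The simulations in \cite{puli} use the orders $(4,2)$. The stable quaternion models of these orders have $24$ parameters, but their minimax regret is $86\sigma^2\log T+O(\log\log T)$. For dual quaternion AR$(p)$ models, the coefficient is $14p^2+6p+2$, against $8p$ parameters.

\section{Conclusion}

We determined the form of the minimax regret for ARMA prediction over any finite-dimensional real algebra, and showed that its constant depends on the multiplication rule. Among associative algebras, a noncommuting pair or a nonzero nilpotent element is enough to make the cost quadratic in the order.

The results concern fixed orders, a known noise variance and processes started at rest. Algorithm~1 uses about $T^\kappa$ candidate models, so it is not efficient at high orders. For octonions, and for general noncommutative algebras outside Theorems~\ref{t:local} and~\ref{t:quat}, we have shown that $\kappa$ is rational and of quadratic order, but we have not found a closed formula.

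\end{document}
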